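# GOOD LEVERAGE POINTS AND THE FULL EFFICIENCY OF ADAPTIVELY REWEIGHTED LEAST SQUARES

Claude

*Autonomous unpublished manuscript*

This paper asks for which designs the adaptively reweighted least squares estimator of Gervini and Yohai, with hard rejection weights, is asymptotically equivalent to least squares under normal errors. For a fixed number $p$ of carriers and a biweight S- or MM-estimator as the start, it is enough that deleting any fixed number of observations inflates the variance of least squares by a factor $o(\log n)$. No moments are required, and leverages may tend to 1. The condition is also necessary when the design consists of boundedly many points added to a design with vanishing leverages. For $n^{1/3}$-consistent starts such as the least median of squares, and i.i.d. carriers, moments of order $5/2$ suffice and no smaller order does. Finally, if the adaptive rule is used only to decide how many observations to trim, one obtains an estimator that has the maximal breakdown point at designs in general position and is fully efficient for *every* sequence of full-rank designs with $p\le n^{1/3-\epsilon}$. This follows from a result on least trimmed squares: trimming $k$ observations is asymptotically harmless for all designs if $pk\le n^{1-\epsilon}$, while $pk=o(n)$ is necessary.

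*AMS subject classifications.* Primary 62J05; secondary 62F35.

*Key words and phrases.* Adaptive trimming, breakdown point, efficient estimation, leverage, S-estimators.

**1. Introduction.** Under normal errors the least squares estimator (LSE) is optimal whatever the design. In particular, it makes full use of good leverage points, that is, of remote carriers whose responses follow the model. A high-breakdown estimator has to be prepared to discard such points. Morgenthaler (1991) and Stefanski (1991) observed that this can make its finite-sample efficiency very low, while Davies (1993) argued that the two goals are not inherently opposed. One can always force agreement with the LSE by a preliminary test with a generous tolerance. It is less clear what happens to estimators that judge each observation by its residual.

The classical estimator of this kind deletes the observations whose residuals from a robust fit exceed a fixed cutoff, and applies least squares to the rest [Rousseeuw and Leroy (1987)]. It inherits the rate of its start [He and Portnoy (1992)]. Gervini and Yohai (2002), referred to below as GY, let the tail of the residual distribution choose the cutoff. Their estimator, the REWLSE, keeps a high breakdown point and is fully efficient under normal errors. Their proof requires uniformly integrable second moments of the carriers if the start is $n^{1/2}$-consistent, and third moments if it is the least median of squares estimator (LMSE) of Rousseeuw (1984).

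Other robust estimators with full or very high efficiency were later given by Čížek (2013), Bondell and Stefanski (2013), Maronna and Yohai (2015) and, in growing dimension, Sun, Mao and Zhou (2021). As far as we know, the efficiency theorems for all of these, like the asymptotic theory of S-estimators in Davies (1990), are proved under assumptions that imply the condition of Huber (1973) that the largest leverage tends to 0. They therefore exclude the designs that raised the question.

We ask how much leverage the REWLSE can use. Let $\Lambda_n(k)$ be the largest factor by which deleting $k$ observations can increase the variance of a linear function of the LSE. For fixed $p$ and an S-estimator as the start, we show that the REWLSE is fully efficient if $\Lambda_n(k)=o(\log n)$ for each $k$. This goes well beyond Huber's condition, and covers Cauchy carriers and exponential trends. The order $\log n$ is exact: the condition is necessary for designs with boundedly many leverage points, in a sense made precise in Section 4. With the LMSE as the start the answer is different, and the critical moment of the carriers is $5/2$.

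We then show that the design restriction comes from letting the start decide *which* observations to delete. If it decides only *how many*, as in the reweighted least trimmed squares of Čížek (2013), then full efficiency holds for all designs with $p\le n^{1/3-\epsilon}$. No further optimization is needed to obtain this. It is enough to compare the REWLSE and the LSE by their trimmed sums of squares.

Section 2 defines the estimators. Section 3 gives a design-free error bound for the start and the breakdown point of the final estimators. The efficiency theorems are stated in Section 4 and illustrated in Section 5. The proofs are in the Appendices.

**2. The estimators.** We observe

$$y_i=\mathbf x_i'\theta+\sigma u_i,\qquad i=1,\dots,n, \tag{1}$$

where the $u_i$ are independent $N(0,1)$ variables. The $n\times p$ matrix $X$ with rows $\mathbf x_i'$ has rank $p$. It is deterministic unless we say otherwise, and it may change arbitrarily with $n$. Its leverages are $h_i=\mathbf x_i'(X'X)^{-1}\mathbf x_i$. We write $X_{-I}$ for $X$ without the rows in $I$, $\hat\theta$ for the LSE and $\hat\theta_{-I}$ for any LSE computed without those rows. Let $\phi$ be the normal density and $\Psi(t)=P(|u_1|>t)$.

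We call $\mathbf T_n$ *fully efficient* if

$$\|X(\mathbf T_n-\hat\theta)\|\to0\quad\text{in probability.} \tag{2}$$

If $\mathbf T_n$ is regression equivariant, then $\mathbf T_n-\hat\theta$ is independent of $\hat\theta$. For fixed $p$, (2) is then equivalent to $(X'X)^{1/2}(\mathbf T_n-\theta)\to_D N(\mathbf 0,\sigma^2\mathrm I)$, which is the notion used by GY. It concerns distributions, and we make no claim about mean squared errors.

Let $\rho(u)=1-\{(1-u^2/c_0^2)^+\}^3$ be the biweight function, where $c_0\approx1.547$ makes $E\rho(u_1)=1/2$. Put $b=\{\lfloor(n-p)/2\rfloor+1/2\}/n$ and

$$S(\beta)=\inf\Big\{s>0:\ \frac1n\sum_{i=1}^n\rho\Big(\frac{y_i-\mathbf x_i'\beta}{s}\Big)\le b\Big\}.$$

The asymptotic results below also hold with $b=1/2$. The S-estimator of Rousseeuw and Yohai (1984) minimizes $S(\beta)$, and the minimum $S_n$ estimates $\sigma$. For fixed $\kappa\ge1$, the MM-estimator of Yohai (1987) minimizes $\sum\rho\{(y_i-\mathbf x_i'\beta)/(\kappa S_n)\}$. When $S_n>0$, the S-estimator minimizes this sum with $\kappa=1$.

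A *start* is a pair $(\mathbf T_{0n},S_n)$ of regression and scale estimators. Given a start, let $r_i=(y_i-\mathbf x_i'\mathbf T_{0n})/S_n$ and $\Psi_n(t)=n^{-1}\#\{i:|r_i|>t\}$. With $\eta=2.5$, let

$$d_n=\sup_{t\ge\eta}\{\Psi_n(t)-\Psi(t)\}^+.$$

The cutoff $t_n$ is the $(\lfloor nd_n\rfloor+1)$th largest $|r_i|$, or $\eta$ if that is larger. The deleted set is $D_n=\{i:|r_i|\ge t_n\}$, its size is $k_n$, and the REWLSE is $\mathbf T_{1n}=\hat\theta_{-D_n}$.

If $t_n>\eta$, then $k_n>nd_n$. Hence, for every $t\ge\eta$, at most $n\Psi(t)$ retained observations have $|r_i|>t$. It follows that

$$\max_{i\notin D_n}|r_i|\le\max\{\eta,\sqrt{2\log n}\},\qquad \sum_{i\notin D_n}r_i^2\le n(\eta^2+1). \tag{3}$$

Let $Q_k(\beta)$ be the sum of the $n-k$ smallest values of $(y_i-\mathbf x_i'\beta)^2$. An *adaptively trimmed estimator* is any $\mathbf T_{2n}$ such that

$$Q_{k_n}(\mathbf T_{2n})\le\min\{Q_{k_n}(\mathbf T_{1n}),\,Q_{k_n}(\hat\theta)\}. \tag{4}$$

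One example is the global minimizer of $Q_{k_n}$, which is essentially the estimator of Čížek (2013). Another is whichever of $\mathbf T_{1n}$ and $\hat\theta$ has the smaller value of $Q_{k_n}$. Including the LSE among the candidates for a trimmed criterion is a familiar device; see Hawkins and Olive (2002). If $S_n=0$ we set $\mathbf T_{2n}=\mathbf T_{1n}=\mathbf T_{0n}$.

**3. Robustness of the estimators.**

3.1. *The start under an arbitrary design.* A high-breakdown estimator may miss a few responses by any amount, so its error cannot be bounded in the norm $\|X\beta\|$ for all designs. We measure it instead by

$$V_n(\beta)=\sum_{i=1}^n\min\{(\mathbf x_i'\beta)^2,1\}.$$

THEOREM 3.1. *Let $p=o(n)$ and let $(\mathbf T_{0n},S_n)$ be the S- or MM-estimator. Then*

$$V_n\Big(\frac{\mathbf T_{0n}-\theta}{\sigma}\Big)=O_P\{p\log(2p)\},\qquad \frac{S_n}{\sigma}-1=O_P(\sqrt{p/n}).$$

*The same is true if a fixed number $k_0$ of the responses are replaced by arbitrary values. The bounds are uniform in the design, in $\theta$ and in those values.*

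The loss $V_n$ is equivalent to a sum of squared Hellinger distances. Baraud, Birgé and Sart (2017) obtained design-free bounds in that loss for a different class of estimators, with a logarithmic factor in $n$. It will matter that Theorem 3.1 has no such factor, because $t_n^2$ is itself only of order $\log n$.

3.2. *Finite-sample breakdown point.* The breakdown point is the smallest fraction of the pairs $(\mathbf x_i,y_i)$ whose replacement can make the estimator unbounded. The design is in *general position* if any $p$ of its rows are linearly independent. The next result adapts Theorem 3.3 of GY and shows that (4) costs nothing in this respect.

THEOREM 3.2. *If the design is in general position and the start is the S-estimator, then $\mathbf T_{1n}$ and every $\mathbf T_{2n}$ satisfying* (4) *have breakdown point at least $\{\lfloor(n-p)/2\rfloor+1\}/n$.*

No regression equivariant estimator has a larger breakdown point [Rousseeuw and Leroy (1987)].

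**4. Asymptotics of the estimators.** Model (1) is assumed throughout this section.

4.1. *Regular starts.* Let $p$ be fixed. We call a start *regular* if $V_n\{(\mathbf T_{0n}-\theta)/\sigma\}=O_P(1)$ and $S_n-\sigma=O_P(n^{-1/2})$. Under the design assumptions of GY, every $n^{1/2}$-consistent start is regular. By Theorem 3.1, S- and MM-estimators are regular under all designs. Define

$$\Lambda_n(k)=\max_{|I|\le k}\ \sup_{\beta\ne\mathbf 0}\frac{\|X\beta\|^2}{\|X_{-I}\beta\|^2}$$

and consider the following conditions:

D1. $\Lambda_n(k)=o(\log n)$ for every fixed $k$.

D2. For every fixed $k$, $\Lambda_n(k)<\infty$ when $n$ is large.

D3. There are sets $I_n$ of bounded size such that $X_{-I_n}$ has rank $p$ and its largest leverage tends to 0.

General position implies D2, and so does D3. Condition D3 puts no restriction on the rows in $I_n$.

THEOREM 4.1. *Let $p$ be fixed.*

(i) *Under* D1, *the REWLSE is fully efficient for every regular start.*

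(ii) *If* D2 *holds and* D1 *fails, there is a regular, regression equivariant start for which the REWLSE is not fully efficient.*

(iii) *Under* D3, *the REWLSE started from the S- or MM-estimator is fully efficient if and only if* D1 *holds.*

Thus, among designs satisfying D2, condition D1 characterizes those for which every regular start works. For the S- and MM-estimators themselves we claim necessity only under D3.

The idea of the proof is that, for any design, only boundedly many observations are influential, and deleting large residuals among the others has a negligible effect. Efficiency then depends on whether the influential observations survive. The start may miss them by an amount of order $\Lambda_n(k)^{1/2}$, and the adaptive cutoff is of order $(\log n)^{1/2}$.

4.2. *Slowly converging starts.* Theorem 4.2 of GY treats $n^\tau$-consistent starts with $\tau>1/4$ under a third-moment condition. For such starts moments cannot be dispensed with, and the next theorem gives their critical order.

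THEOREM 4.2. *Let the carriers be i.i.d. and independent of the errors, with $\Sigma=E(\mathbf x_1\mathbf x_1')$ finite and positive definite. Suppose that $\mathbf T_{0n}-\theta=O_P(n^{-\tau})$ with $1/4<\tau<1/2$, and that $S_n-\sigma=O_P(n^{-1/4})$. Put $q=1+1/(2\tau)$.*

(i) *If $E\|\mathbf x_1\|^q<\infty$, the REWLSE is fully efficient.*

(ii) *Let $p=1$, and let $|x_1|$ have a density asymptotic to $Ct^{-\alpha-1}$ as $t\to\infty$, where $C>0$ and $2<\alpha<q$. If $n^\tau|T_{0n}-\theta|$ is bounded away from 0 in probability, then $n^{1/2}|T_{1n}-\theta|\to\infty$ in probability.*

For carriers with a density and finite variance, the LMSE has a limit law at rate $n^{1/3}$ [Kim and Pollard (1990), Example 6.3]. When $p=1$ this is the continuous law of the maximizer of a Brownian motion with parabolic drift. The standardized median absolute residual is $n^{1/2}$-consistent, as the proof of Lemma B.1 shows. Both parts therefore apply, with $q=5/2$. For Pareto carriers of index between 2 and $5/2$, the REWLSE has efficiency 0 when started from the LMSE and efficiency 1 when started from the S-estimator.

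4.3. *Adaptive trimming.* We now allow $p$ to grow and impose no condition on the design.

THEOREM 4.3. (i) *Let $K=K_n\ge1$ satisfy $pK\le n^{1-\epsilon}$ for some $\epsilon>0$. Then, for every sequence of designs,*

$$\sup\big\{\|X(\beta-\hat\theta)\|:\ Q_k(\beta)\le Q_k(\hat\theta)\text{ for some }k\le K\big\}\to0\quad\text{in probability.}$$

(ii) *If $p\le n/2$, $k\le n/4$ is nonrandom and $pk/n$ does not tend to 0, there is a sequence of designs for which the minimizer of $Q_k$ is not fully efficient.*

THEOREM 4.4. *Let $p\le n^{1/3-\epsilon}$ for some $\epsilon>0$, and let the start be the S- or MM-estimator. Then every $\mathbf T_{2n}$ satisfying* (4) *is fully efficient for every sequence of designs.*

Since the sequence is arbitrary, the convergence is uniform over all designs of rank $p$. We do not know whether the exponent $1/3$ is the best possible.

The contrast with Theorem 4.1 has a simple explanation. The residual of a good leverage point from a fit that ignores it can be arbitrarily large. But deleting that point reduces the residual sum of squares only by a $\sigma^2\chi_1^2$ variable, just as for any other point. The trimmed criterion thus has no special reason to discard it.

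**5. Examples.** In this section $p$ is fixed and the start is the S-estimator.

5.1. *Deterministic designs.* If $h=\max h_i\to0$, then $\Lambda_n(k)\le(1-kh)^{-1}\to1$. Huber's condition alone is therefore enough for full efficiency. For the exponential trend $x_i=a^i$ with $a>1$, Huber's condition fails, but $\Lambda_n(k)\to a^{2k}$ and D1 holds.

5.2. *Carriers with infinite variance.* Let $\mathbf x_i=(1,R_i\mathbf U_i')'$ be i.i.d. and independent of the errors. Suppose that $\mathbf U_i$ is uniform on the sphere and independent of $R_i\ge0$, and that $P(R_i>t)\sim Ct^{-\alpha}$ with $0<\alpha<2$. Multivariate Cauchy carriers are a special case.

Multiply the first column of $X$ by $n^{-1/2}$ and the others by $n^{-1/\alpha}$. This does not change $\Lambda_n$, and it makes $X'X=O_P(1)$. Split the sample into $k+1$ blocks of nearly equal size and consider the cross-product matrix of one block. Its first entry tends to $1/(k+1)$, and the rest of its first row is bounded by $n^{-1/2-1/\alpha}\sum R_i=o_P(1)$. The $p-1$ largest values of $n^{-1/\alpha}R_i$ in the block are bounded away from 0 in probability, and their directions are independent and uniform. So the inverse of the matrix is $O_P(1)$.

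Deleting $k$ rows leaves one block intact, and hence $\Lambda_n(k)=O_P(1)$. Every subsequence thus has a further subsequence along which D1 holds almost surely. Conditioning on the carriers, we conclude that the REWLSE is fully efficient.

5.3. *One remote point.* Let $p=1$, $x_2=\dots=x_n=1$ and $x_1^2=nL_n$. By Theorem 4.1(iii), the REWLSE is fully efficient exactly when $L_n=o(\log n)$, that is, when $(1-h_1)\log n\to\infty$.

Suppose that $L_n/\log n\to\infty$, and take $\theta=0$, $\sigma=1$ and $\psi=\rho'$. Theorem 3.1 gives $n^{1/2}T_{0n}=O_P(1)$. Uniformly for bounded $t$ we have the usual expansion

$$\sum_{i\ge2}\Big\{\rho\Big(\frac{u_i-tn^{-1/2}}{S_n}\Big)-\rho\Big(\frac{u_i}{S_n}\Big)\Big\}=-t(E\psi^2)^{1/2}Z_n+\frac{t^2}2E\psi'+o_P(1),$$

where $Z_n\to_D N(0,1)$. Fitting the first observation lowers the criterion by 1 and forces $t=o_P(1)$. Ignoring it allows a gain of $Z_n^2E\psi^2/(2E\psi')$. If the first gain is the larger, then $|r_1|<c_0<\eta$ and the point is kept. If the second is the larger, then $|r_1|$ is of order $L_n^{1/2}$ and the point is deleted by (3). Therefore

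$$P(1\in D_n)\to P\{\chi_1^2>2E\psi'/E\psi^2\}\approx0.225,$$

since $E\psi'\approx0.389$ and $E\psi^2\approx0.529$. In more than one sample out of five, the REWLSE discards the observation that carries nearly all the information. The estimators (4) remain fully efficient.

## APPENDIX A

**Proofs of the robustness results.** In the probabilistic arguments we standardize so that $\theta=\mathbf 0$ and $\sigma=1$. The letter $C$ denotes positive constants that do not depend on $n$, $p$ or the design. For $w>0$ let

$$\mathcal B(w)=\{\beta:V_n(\beta)\le w\},\qquad a_i=a_i(w)=\sup_{\beta\in\mathcal B(w)}|\mathbf x_i'\beta|,\qquad J(w)=\{i:a_i>1\}.$$

Since $\mathcal B(w)$ contains the ellipsoid $\|X\beta\|^2\le w$, we have $a_i^2\ge wh_i$. The first lemma bounds the number of influential observations. Its proof uses the idea of reducing leverages by reweighting a few rows, which is due to Cohen et al. (2015).

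LEMMA A.1. *With $J=J(w)$, we have $|J|\le pw$, $\|X_{-J}\beta\|^2\le w$ on $\mathcal B(w)$, and $\sum_{j\notin J}a_j^2\le pw$.*

PROOF. For $i\in J$ choose $\beta_i\in\mathcal B(w)$ with $|\mathbf x_i'\beta_i|>1$. Fix $v>w$, and take $\lambda>0$ such that $\lambda\|\beta_i\|^2<v-w$ for all $i\in J$. Let $M=\lambda\mathrm I+\sum_je^{-s_j}\mathbf x_j\mathbf x_j'$, where $(s_1,\dots,s_n)$ minimizes $\log\det M+\sum s_j/v$ over $[0,\infty)^n$. The minimum exists because $\det M\ge\lambda^p$. Put $\ell_j=e^{-s_j}\mathbf x_j'M^{-1}\mathbf x_j$. Then $\sum\ell_j\le p$. The first-order conditions give $\ell_j\le1/v$, with equality when $s_j>0$.

Suppose that $\beta_i'M\beta_i\ge v$, and shrink $\beta_i$ to a multiple $\beta$ with $\beta'M\beta=v$. By the Cauchy–Schwarz inequality, $e^{-s_j}(\mathbf x_j'\beta)^2\le\ell_jv\le1$ for all $j$. Hence

$$v=\beta'M\beta\le\lambda\|\beta\|^2+V_n(\beta)<v,$$

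which is impossible. So $\beta_i'M\beta_i<v$ and $e^{-s_i}(\mathbf x_i'\beta_i)^2<1$. This forces $s_i>0$ and $\ell_i=1/v$. Thus $|J|\le pv$, and we let $v\downarrow w$.

On $\mathcal B(w)$ the terms of $V_n$ with $j\notin J$ are not truncated, which gives the second assertion. It follows that $a_j^2$ is at most $w$ times the leverage of row $j$ in $X_{-J}$. These leverages add up to at most $p$. □

We need a standard maximal inequality. Let $f_i(u_i,\xi)$ be indexed by a subset of $\mathbb R^{p+1}$. Suppose that each relation $f_i(u_i,\xi)>t$ is a Boolean combination of boundedly many polynomial inequalities of bounded degree in $\xi$. Suppose also that $|f_i|\le F_i$ for constants with $\sum F_i^2\le A^2$, and that $\sum f_i^2\le R^2\le A^2$. Then

$$E\sup_\xi\Big|\sum_i(f_i-Ef_i)\Big|\le CR\{p\log(2A/R)\}^{1/2}. \tag{5}$$

Indeed, the subgraphs have VC dimension at most $Cp$ [Goldberg and Jerrum (1995)]. The vectors $(f_1,\dots,f_n)$ can therefore be covered by $(CA/\delta)^{Cp}$ balls of radius $\delta\le A$ [van der Vaart and Wellner (1996), Theorem 2.6.7]. Symmetrization and Dudley's entropy integral over $(0,R)$ give (5).

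We also use, for $t\ge0$ and real $a$,

$$e^{-1/2}t\phi(t)\min(a^2,1)\le P(|u_1-a|>t)-\Psi(t)\le\min(a^2,1). \tag{6}$$

The middle term is the integral over $0\le s\le|a|$ of $\phi(t-s)-\phi(t+s)=2\phi(t)e^{-s^2/2}\sinh(ts)$. Both bounds follow, since this integrand is at most $s$ and $\sinh(ts)\ge ts$.

PROOF OF THEOREM 3.1. Let $g(a,s)=E\rho\{(u_1-a)/s\}=\int_0^{c_0}P(|u_1-a|>st)\rho'(t)\,dt$. By (6),

$$g(a,s)-g(0,s)\ge C^{-1}\min(a^2,1),\qquad 1/2\le s\le2\kappa. \tag{7}$$

Replacing $k_0$ responses changes any sum of values of $\rho$ by at most $k_0$. So (5), with $\xi=(\beta,1/s)$ and $R=A=n^{1/2}$, gives

$$\sup_{\beta,s}\Big|\frac1n\sum_i\Big\{\rho\Big(\frac{y_i-\mathbf x_i'\beta}s\Big)-g(\mathbf x_i'\beta,s)\Big\}\Big|=O_P(\sqrt{p/n}).$$

We have $g(0,1)=1/2$, $\partial_sg(0,1)<0$ and $|b-1/2|\le p/n$. For large $M$, the following two statements therefore hold with probability close to 1. At $s=1-M\sqrt{p/n}$ the average of $\rho$ exceeds $b$ for all $\beta$, by (7). At $s=1+M\sqrt{p/n}$ it is less than $b$ for $\beta=\mathbf 0$. This proves the assertion about $S_n$.

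Now let $f_i=\rho\{(u_i-\mathbf x_i'\beta)/s\}-\rho(u_i/s)$ for $1/2\le s\le2\kappa$. Then $|f_i|\le C\min(|\mathbf x_i'\beta|,1)$. By Lemma A.1, on $\mathcal B(2w)$ we may use (5) with $R=Cw^{1/2}$ and $A=(2p)^{1/2}R$. If $V_n(\beta)>w$, then $\sum Ef_i\ge w/C$ by (7). For $w$ larger than a constant multiple of $k_0$, Markov's inequality yields

$$P\Big\{\sum f_i\le2k_0\text{ for some }(\beta,s)\text{ with }w<V_n(\beta)\le2w\Big\}\le C\Big\{\frac{p\log(2p)}w\Big\}^{1/2}.$$

The start satisfies $\sum f_i\le2k_0$ at $(\beta,s)=(\mathbf T_{0n},\kappa S_n)$. Summing over $w,2w,4w,\dots$ gives $P\{V_n(\mathbf T_{0n})>w\}\le C\{p\log(2p)/w\}^{1/2}+o(1)$. □

PROOF OF THEOREM 3.2. Replace at most $m=\lfloor(n-p)/2\rfloor$ observations. Since $nb=m+1/2$, the scale $S_n\le S(\mathbf 0)$ is bounded in terms of the original sample.

Suppose that $S_n>0$. Every deleted observation has $\rho(r_i)=1$, so $k_n\le m$. If $\mathbf T$ is $\mathbf T_{1n}$ or $\mathbf T_{2n}$, then (3) gives

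$$Q_{k_n}(\mathbf T)\le\sum_{i\notin D_n}(y_i-\mathbf x_i'\mathbf T_{1n})^2\le S_n^2\sum_{i\notin D_n}r_i^2\le n(\eta^2+1)S_n^2.$$

Thus $\mathbf T$ has bounded residuals at $n-m$ observations. This is also true if $S_n=0$, because $\mathbf T_{0n}$ then fits $n-m$ observations exactly. At least $n-2m\ge p$ of these observations are original ones. By general position, $\mathbf T$ is bounded. □

## APPENDIX B

**Proofs of the asymptotic results.** Let $\delta_n=\sup_{t\ge0}|\Psi_n(t)-\Psi(t)|$.

LEMMA B.1. *We have $\Psi(t_n)\le2\delta_n$ and $k_n\le3n\delta_n$. If $S_n\to1$ in probability, then*

$$\delta_n=O_P\big\{\sqrt{p/n}+V_n(\mathbf T_{0n})/n+|S_n-1|\big\}.$$

PROOF. The first two bounds follow from $\Psi_n(t_n)\le d_n\le\delta_n$ and $k_n=n\Psi_n(t_n-)$. By (5) and (6), the proportion of indices with $|u_i-\mathbf x_i'\beta|>c$ differs from $\Psi(c)$ by at most $O_P(\sqrt{p/n})+V_n(\beta)/n$, uniformly in $\beta$ and $c$. Take $\beta=\mathbf T_{0n}$ and $c=S_nt$, and use $|\Psi(st)-\Psi(t)|\le C|s-1|$ for $s\ge1/2$. □

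The next lemma shows that deleting large residuals outside $J(w)$ has little effect. Fix $w>0$ and $z\ge1$, write $J=J(w)$, and put

$$\pi(z)=E\{u_1^2\,1(|u_1|\ge z)\}=2z\phi(z)+\Psi(z).$$

Call a set $E$ *admissible* if, for some $c\ge z+2$,

$$\{j\notin J:|u_j|>c+2a_j\}\subset E\subset\{j\notin J:|u_j|\ge c-2a_j\}.$$

Define

$$\Delta(w,z)=\sup_{E\text{ admissible}}\Big\{\sum_{j\in E}a_j^2+\sup_{\gamma\in\mathcal B(w)}\Big|\sum_{j\in E}u_j\mathbf x_j'\gamma\Big|\Big\}.$$

LEMMA B.2. *The expectation of $\Delta(w,z)$ is at most $C[\,pw\pi(z)+\{pw\pi(z)\}^{1/2}]$.*

PROOF. All sums run over $j\notin J$, and $\pi=\pi(z)$. Every $j$ in an admissible set has $|u_j|\ge z$. So the first term of $\Delta$ is at most $\sum a_j^2\,1(|u_j|\ge z)$, whose mean is at most $pw\pi$ by Lemma A.1. The second term is at most $\sup_cA_1(c)+\sup_cA_2(c)$, where $c\ge z+2$ and

$$A_1(c)=\sup_{\gamma\in\mathcal B(w)}\Big|\sum u_j\mathbf x_j'\gamma\,1(|u_j|>c)\Big|,\qquad A_2(c)=\sum a_j|u_j|\,1\big(\big||u_j|-c\big|\le2a_j\big).$$

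Let $\mathbf v_j'$ be the rows of a matrix whose columns are an orthonormal basis of the column space of $X_{-J}$. By Lemma A.1, $A_1(c)\le w^{1/2}\|\sum\mathbf v_ju_j1(|u_j|>c)\|$. Given the $|u_j|$, the signs of the $u_j$ are independent and symmetric, so this sum is a martingale as $c$ decreases. Doob's inequality and $\sum\|\mathbf v_j\|^2\le p$ give $E\sup_cA_1(c)\le2(pw\pi)^{1/2}$.

Since $t\phi(t)$ decreases for $t\ge1$, we have $EA_2(c)\le8z\phi(z)\sum a_j^2\le4pw\pi$. Moreover,

$$A_2(c)=\sum a_j|u_j|\,1(|u_j|\ge z)\big\{1(|u_j|+2a_j\ge c)-1(|u_j|-2a_j>c)\big\}.$$

After symmetrization, and given the $u_j$, each of the two parts is again a martingale as $c$ decreases. Hence $E\sup_c|A_2(c)-EA_2(c)|\le8(pw\pi)^{1/2}$. □

For fixed $p$ and a regular start, Lemma B.1 gives $\Psi(t_n)=O_P(n^{-1/2})$, so that

$$t_n\ge\{1-o_P(1)\}\sqrt{\log n}. \tag{8}$$

LEMMA B.3. *Let $p$ and $w>1$ be fixed, let the start be regular and put $I=D_n\cap J(w)$. On the event $V_n(\mathbf T_{0n})\le w-1$,*

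$$\|X_{-I}(\mathbf T_{1n}-\hat\theta_{-I})\|=o_P(1).$$

PROOF. Take $z=\frac12\sqrt{\log n}$, so that $\Delta=\Delta(w,z)=o_P(1)$. By (8), with probability tending to 1 the set $E=D_n\setminus J(w)$ is admissible with $c=S_nt_n$. Since $|J(w)|\le pw$, the errors indexed by $J(w)$ are $O_P(1)$. By (8) again, we may assume that $|\mathbf x_i'\mathbf T_{0n}|\ge1$ for all $i\in I$. Then $|I|\le w-1$.

Write $\|\gamma\|_I=\|X_{-I}\gamma\|$. The set $\|\gamma\|_I\le1$ lies in $\mathcal B(w)$. By homogeneity, for all $\gamma$,

$$\sum_{j\in E}(\mathbf x_j'\gamma)^2\le\Delta\|\gamma\|_I^2,\qquad\Big|\sum_{j\in E}u_j\mathbf x_j'\gamma\Big|\le\Delta\|\gamma\|_I.$$

For $\gamma=\mathbf T_{1n}-\hat\theta_{-I}$, the normal equations give $X_{-I}'X_{-I}\gamma=-\sum_{j\in E}\mathbf x_j(u_j-\mathbf x_j'\mathbf T_{1n})$. Multiplying by $\gamma'$ and using the Cauchy–Schwarz inequality, we obtain

$$\|\gamma\|_I\le\Delta\big(1+\|\hat\theta_{-I}\|_I+\|\gamma\|_I\big).$$

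For each of the boundedly many subsets $I$ of $J(w)$, the variable $\|\hat\theta_{-I}\|_I^2$ is chi-squared with at most $p$ degrees of freedom. The result follows. □

LEMMA B.4. *Let $p$ be fixed, let the start be regular and assume* D2. *Suppose that, along a subsequence, there are nonrandom indices $i=i_n$ with $h_i\ge h_0>0$ and $P(i\in D_n)\ge\delta>0$. Then the REWLSE is not fully efficient.*

PROOF. Choose $w>1/h_0$ such that $P\{V_n(\mathbf T_{0n})>w-1\}\le\delta/2$ for large $n$. Then $i\in J(w)$. There is a nonrandom $I\subset J(w)$ containing $i$ such that the event

$$\{D_n\cap J(w)=I,\ V_n(\mathbf T_{0n})\le w-1\}$$

has probability at least $2^{-pw}\delta/2$.

Let $\lambda=\mathbf x_i'(X_{-I}'X_{-I})^{-1}\mathbf x_i$. Since $i\in I$, we have $\lambda\ge h_i/(1-h_i)$. Hence $\lambda\ge h_0$ and $\lambda-h_i\ge h_0\lambda$. The variable $\mathbf x_i'(\hat\theta_{-I}-\hat\theta)$ is normal with mean 0 and variance $\lambda-h_i$. By Lemma B.3, on the event above,

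$$|\mathbf x_i'(\mathbf T_{1n}-\hat\theta)|\ge\lambda^{1/2}\{h_0^{1/2}|Z|-o_P(1)\},$$

where $Z$ is standard normal. This contradicts (2). □

PROOF OF THEOREM 4.1. (i) Fix an integer $w>1$. If $\beta\in\mathcal B(w)$, the set $I=\{i:|\mathbf x_i'\beta|>1\}$ has at most $w$ elements and $\|X_{-I}\beta\|^2\le w$. So $\|X\beta\|^2\le w\Lambda_n(w)=o(\log n)$. On the event $V_n(\mathbf T_{0n})\le w-1$ it follows that $\max_{i\in J(w)}|r_i|=o_P(\sqrt{\log n})$. By (8), $D_n\cap J(w)$ is then empty with probability tending to 1, and Lemma B.3 gives (2) on this event. The probability of the event is as close to 1 as we wish when $w$ is large.

(ii) Along a subsequence there are a fixed $k$, sets $I$ with $|I|\le k$ and a constant $c_1>0$ such that

$$L=\sup_{\beta\ne\mathbf 0}\|X\beta\|^2/\|X_{-I}\beta\|^2\ge c_1\log n.$$

Given $M>0$, take a maximizer $\gamma$ with $\|X_{-I}\gamma\|=M$. For large $n$, some $i\in I$ satisfies

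$$(\mathbf x_i'\gamma)^2\ge\frac{M^2L}{2k}=\frac{\|X\gamma\|^2}{2k},\qquad\text{and hence}\quad h_i\ge\frac1{2k}. \tag{9}$$

Fix $M$ so large that $|\mathbf x_i'\gamma|\ge3\sqrt{\log n}$, and put $\gamma=\mathbf 0$ off the subsequence. Let $(\mathbf T_{0n},S_n)$ be the S-estimator. Since $V_n(\gamma)\le k+M^2$, the start $(\mathbf T_{0n}+S_n\gamma,S_n)$ is also regular and regression equivariant. The two values of $r_i$ differ by at least $3\sqrt{\log n}$. By (3), at least one of the two starts deletes observation $i$. Along a further subsequence the same start does so with probability at least $1/2$, and Lemma B.4 applies.

(iii) Sufficiency follows from (i) and Theorem 3.1. For necessity, let $I=I_n$ be as in D3, with $|I|\le k$, and let $h^*\to0$ be the largest leverage of $X_{-I}$. Define $L$ as above for this $I$. For each fixed $l$ and large $n$ we have $\Lambda_n(l)\le L/(1-lh^*)$. So D2 holds, and if D1 fails then $L\ge c_1\log n$ along a subsequence. Take $\gamma$ and $i$ as in (9).

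Let $P^*$ be the law under which $y_j=\mathbf x_j'\gamma+u_j$ for $j\notin I$ and $y_j=u_j$ for $j\in I$. This is model (1) with parameter $\gamma$ and at most $k$ replaced responses. By Theorem 3.1, $S_n\to1$ under $P^*$, and there is a $w$ not depending on $M$ such that $V_n(\mathbf T_{0n}-\gamma)\le w$ with $P^*$-probability at least $3/4$ for large $n$.

For every $\beta$ we have $V_n(\beta)\ge\min\{\|X_{-I}\beta\|^2,1/h^*\}$. Indeed, no term with $j\notin I$ is truncated when $\|X_{-I}\beta\|^2\le1/h^*$, and $V_n$ increases along rays. On the event above, therefore, $\|X_{-I}(\mathbf T_{0n}-\gamma)\|^2\le w$ for large $n$. Consequently

$$|\mathbf x_i'\mathbf T_{0n}|\ge L^{1/2}\{M(2k)^{-1/2}-w^{1/2}\}\ge2\sqrt{\log n}$$

if $M$ is large enough. By (3), $P^*(i\in D_n)\ge1/2$ for large $n$.

The mean vectors under $P^*$ and $P$ are at distance $M$, so $E(dP^*/dP)^2=e^{M^2}$. The Cauchy–Schwarz inequality gives $P(i\in D_n)\ge e^{-M^2}/4$. Lemma B.4 completes the proof. □

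PROOF OF THEOREM 4.2. We have $V_n(\mathbf T_{0n})\le\|\mathbf T_{0n}\|^2\sum\|\mathbf x_i\|^2=O_P(n^{1-2\tau})$. Lemma B.1, applied conditionally on the carriers, gives $\delta_n=O_P(n^{-1/4})$. Let $\hat c=S_n\min\{t_n,2\sqrt{\log n}\}$. By (3), $D_n=\{i:|u_i-\mathbf x_i'\mathbf T_{0n}|\ge\hat c\}$ for large $n$. Choose $\nu$ with $1/2-\tau<\nu<1/4$ and put $c_n=\sqrt{2\nu\log n}$. With probability tending to 1, $c_n\le\hat c\le3\sqrt{\log n}$.

Fix $M$ and consider the functions $\mathbf xu\,1(|u-\mathbf x'\beta|\ge c)$ with $\|\beta\|\le Mn^{-\tau}$ and $c\ge c_n$. Their coordinates form VC classes with envelope

$$\|\mathbf x\||u|\{1(|u|\ge c_n-1)+1(\|\mathbf x\|>n^\tau/M)\},$$

whose second moment tends to 0. The centered empirical process over these classes is therefore $o_P(1)$ [van der Vaart and Wellner (1996), Theorem 2.14.1]. The means are

$$\mu(\beta,c)=E\big[\mathbf x_1\{\phi(c+\mathbf x_1'\beta)-\phi(c-\mathbf x_1'\beta)\}\big].$$

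Since $k_n=o_P(n)$ and $E\|\mathbf x_1\|^2<\infty$, we also have $n^{-1}\sum_{i\notin D_n}\mathbf x_i\mathbf x_i'\to\Sigma$ in probability. As $M$ is arbitrary,

$$n^{1/2}\mathbf T_{1n}=\{\Sigma+o_P(1)\}^{-1}\Big\{n^{-1/2}\sum_{i=1}^n\mathbf x_iu_i-n^{1/2}\mu(\mathbf T_{0n},\hat c)+o_P(1)\Big\}. \tag{10}$$

(i) For $|a|\le1$ and $c\ge c_n$ we have $|\phi(c+a)-\phi(c-a)|\le|a|n^{-\nu+o(1)}$. Hence, uniformly over the class,

$$n^{1/2}\|\mu(\beta,c)\|\le n^{1/2-\tau-\nu+o(1)}+n^{1/2}E\{\|\mathbf x_1\|\,1(\|\mathbf x_1\|>n^\tau/M)\}.$$

The first term tends to 0. Since $\tau(q-1)=1/2$, the second is at most $M^{q-1}E\{\|\mathbf x_1\|^q1(\|\mathbf x_1\|>n^\tau/M)\}$, which also tends to 0. Now (10) gives (2).

(ii) The integrand defining $\mu(\beta,c)$ always has the sign of $-\beta$. For large $c$, its absolute value is at least $|x_1|\phi(1)/2$ on $c\le|x_1\beta|\le c+1$. So $|\mu(\beta,c)|$ is at least a constant times $|\beta|^{\alpha-1}c^{-\alpha}$ when $\beta$ is small. Since $\tau(\alpha-1)<1/2$ and $\hat c\le3\sqrt{\log n}$, we get $n^{1/2}|\mu(T_{0n},\hat c)|\to\infty$ in probability. The assertion follows from (10). □

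PROOF OF THEOREM 4.3. (i) Define $z$ by $\Psi(z+4)=Kn^{\epsilon/2-1}$. Then $z\to\infty$ and $z\le\sqrt{2\log n}$, so $\pi=\pi(z)$ satisfies $p\pi\le n^{-\epsilon/2+o(1)}$. Put $\zeta=n^{-\epsilon/5}$ and $w_0=4\log n$. Let $\mathcal W$ consist of $w_0,2w_0,4w_0,\dots$, up to the first term that exceeds $n$.

For $w\in\mathcal W$, let $J_w=J(w)$ if $|J(w)|\le n/2$, and $J_w=\{1,\dots,n\}$ otherwise. In both cases $|J_w|\le2pw$. For large $n$ the first case holds at $w_0$. Write

$$R_I(\beta)=\sum_{i\notin I}(u_i-\mathbf x_i'\beta)^2,\qquad G(I)=R_\emptyset(\hat\theta)-R_I(\hat\theta_{-I}).$$

We claim that, with probability tending to 1, the following hold for all $w\in\mathcal W$:

(a) $|\mathbf x_j'\hat\theta|\le a_j(w)$ for all $j$.

(b) If $|J(w)|\le n/2$, more than $K$ indices outside $J(w)$ have $|u_j|>z+4$.

(c) $\Delta(w,z)\le\zeta w$.

(d) $G(I)\le z^2|I|+\zeta w$ for all $I\subset J_w$.

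Since $|\mathcal W|=O(\log n)$, it is enough to bound each failure probability by a negative power of $n$. For (a), use $a_j^2\ge w_0h_j$ and $\mathbf x_j'\hat\theta\sim N(0,h_j)$, which give the bound $n\Psi(w_0^{1/2})\le1/n$. In (b) the count is binomial with mean at least $Kn^{\epsilon/2}/2$, and Chebyshev's inequality applies. For (c), Lemma B.2 gives the bound $C(p\pi)^{1/2}/\zeta$.

For (d), note that $G(I)$ is the reduction in the residual sum of squares obtained by adding one indicator column for each $i\in I$. It is chi-squared with at most $|I|$ degrees of freedom. Chernoff's bound with exponent $(1-z^{-2})/2$ gives

$$P\{G(I)>z^2|I|+\zeta w\}\le\{ze^{(1-z^2)/2}\}^{|I|}e^{-\zeta w/4}\le(C\pi)^{|I|}e^{-\zeta w/4}.$$

The sum over nonempty $I\subset J_w$ is at most $(e^v-1)e^{-\zeta w/4}$, where $v=2Cpw\pi\le\zeta w/8$. This is at most $ve^{-\zeta w/8}\le8v/(\zeta w)=O(p\pi/\zeta)$. The claim is proved.

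Now assume (a)–(d), and let $Q_k(\beta)\le Q_k(\hat\theta)$ with $k\le K$. Put $\gamma=\beta-\hat\theta$ and $e_j=u_j-\mathbf x_j'\hat\theta$. Let $w$ be the smallest element of $\mathcal W$ with $V_n(\gamma)\le w$. Split the indices of the $k$ largest absolute residuals of $\beta$ into a part $I$ inside $J_w$ and a part $E$ outside it.

If $J_w=\{1,\dots,n\}$, then $E$ is empty. Otherwise (a) gives $|\mathbf x_j'\beta|\le2a_j\le2$ outside $J_w$. By (b), the $(k+1)$th largest absolute residual of $\beta$ is then at least $z+2$, and $E$ is admissible with this value as $c$. In either case, (a) and (c) give

$$\sum_{j\in E}\{(e_j-\mathbf x_j'\gamma)^2-e_j^2\}=\sum_{j\in E}\{(\mathbf x_j'\gamma)^2+2(\mathbf x_j'\hat\theta)(\mathbf x_j'\gamma)-2u_j\mathbf x_j'\gamma\}\le3\zeta w.$$

Therefore

$$Q_k(\beta)\ge R_I(\beta)-\sum_{j\in E}e_j^2-3\zeta w. \tag{11}$$

By (a) and (b) at $w_0$, more than $K$ indices have $|e_j|>z+3$. Adding $|I|$ of them to $E$ produces a set of size $k$, so

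$$Q_k(\hat\theta)\le R_\emptyset(\hat\theta)-\sum_{j\in E}e_j^2-(z+3)^2|I|. \tag{12}$$

Combine (11), (12) and (d) with the identity $R_I(\beta)=R_I(\hat\theta_{-I})+\|X_{-I}(\beta-\hat\theta_{-I})\|^2$. The result is

$$\|X_{-I}(\beta-\hat\theta_{-I})\|^2+|I|\le4\zeta w. \tag{13}$$

The same identity at $\hat\theta$ gives $\|X_{-I}(\hat\theta-\hat\theta_{-I})\|^2\le G(I)\le(4z^2+1)\zeta w$. Hence, for large $n$,

$$V_n(\gamma)\le|I|+\|X_{-I}\gamma\|^2\le Cz^2\zeta w<w/2.$$

By the minimality of $w$ we must have $w=w_0$. Since $4\zeta w_0\to0$, (13) shows that $I$ is empty and that $\|X\gamma\|^2\le4\zeta w_0$.

(ii) Let each of the $p$ coordinate vectors occur twice among the rows of $X$, and let the other rows be zero. Trimming a zero row $j$ reduces the residual sum of squares by $u_j^2$. Trimming one member of a pair $\{i,j\}$ reduces it by $(u_i-u_j)^2/2$, and trimming the other member adds nothing. These $n-p$ reductions are independent $\chi_1^2$ variables, and the minimizer of $Q_k$ takes the $k$ largest.

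With probability at least $1-e^{-pk/n}$, one of those taken belongs to a pair. The estimator then fits one member of that pair exactly, and the pair contributes $(u_i-u_j)^2/2$ to $\|X(\beta-\hat\theta)\|^2$. Since $k\le(n-p)/2$, this is at least the median of the $n-p$ reductions, which has a positive limit in probability. So (2) fails. □

PROOF OF THEOREM 4.4. By Theorem 3.1 and Lemma B.1, $k_n=O_P(\sqrt{np})$. With $K=\lceil\sqrt{np}\log n\rceil$ we have $P(k_n\le K)\to1$, and $pK\le n^{1-\epsilon}$ for large $n$. The conclusion follows from (4) and Theorem 4.3(i). □
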